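# A SHORT PROOF OF THE REPLICA SYMMETRIC SOLUTION OF THE HOPFIELD MODEL IN THE RETRIEVAL PHASE

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider the Hopfield model with $N$ spins and $M$ symmetric Bernoulli patterns, $M/N\to\alpha>0$, conditioned on a neighbourhood of one pattern. We assume $\beta>1$ and $\alpha\beta\le c_0(m^*)^4$, where $m^*$ is the Curie-Weiss magnetization and $c_0$ is a small numerical constant. In this regime we give a short, self-contained proof of the theorem of Bovier and Gayrard: 1) the order parameters converge almost surely to the replica symmetric solution of Amit, Gutfreund and Sompolinsky; 2) the cavity fields become Gaussian, with constant variance and independent random means; 3) the marginals of the Gibbs measure converge in law to random product measures. Localization, local convexity and uniqueness of the solution are all proved here, starting from one inequality for the derivative of $\tanh$. The proof uses no chaining, no approximate integration by parts and no recursion in the volume.

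## 1. Introduction

The Hopfield model was proposed as a spin glass by Pastur and Figotin [FP] and as an associative memory by Hopfield [Ho]. Amit, Gutfreund and Sompolinsky [AGS] treated it by the replica method when the number of patterns is proportional to the volume. They found that a state which retrieves one pattern is described by three equations in three real unknowns.

The justification of these equations came in stages. Pastur, Shcherbina and Tirozzi [PST] derived them by the cavity method under a self-averaging hypothesis. Bovier, Gayrard and Picco [BGP] showed that for small $\alpha$ the Gibbs measure lives near the patterns. Bovier and Gayrard [BG1] then found the correct radius of localization, and proved that the free energy function is convex near the patterns in part of the phase diagram. The first unconditional proof of the equations is due to Talagrand [T2]. Soon afterwards Bovier and Gayrard [BG2, BG3] combined convexity with the Brascamp-Lieb inequalities [BL] to obtain a second proof, and identified the limiting law of the Gibbs measures. Their result, Theorems 8.5 and 8.15 of [BG2], is our subject.

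Talagrand's book [T3] develops the convexity method in Chapter 4, with an external field in place of conditioning, and treats a larger region in Chapter 10. More recently, the limiting free energy has been found for all $\alpha$ and $\beta$ [A], and propagation of chaos for growing numbers of spins has been proved at high temperature [GMP]. These two results do not describe the marginals of a retrieval state.

The existing proofs are long. The one in [BG2] needs two chaining arguments, several self-averaging estimates, and a four-dimensional recursion in $N$ whose stability is quoted from [T2]. Chapter 4 of [T3] takes several tens of pages and goes through approximate integration by parts, in return for which it gives error estimates. We keep the plan of Bovier and Gayrard, convexity followed by a cavity computation, and simplify its execution in four ways.

1. *Localization needs only a one-sided estimate.* We bound an average of non-negative variables from below. The probability of failure at a given point is then $e^{-cN}$, with $c$ independent of $\alpha$, $\beta$ and the point, and a plain union bound replaces chaining.
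2. *One concentration estimate suffices.* It is exponential in $N$, while removing finitely many spins changes the measure by a factor $e^{O(\sqrt N)}$. The full system and the cavity system therefore have the same order parameters, and no recursion arises.
3. *The equations come from the definition of the Hubbard-Stratonovich variable.* We insert this definition into three expectations and use the symmetry between sites. No integration by parts in the patterns is needed.
4. *Uniqueness follows from the inequality that gives convexity.* In suitable variables the equations define a contracting gradient map, perturbed by a map with Lipschitz constant $\sqrt{\alpha\beta}$. This replaces the stability analysis.

Other ideas that we borrow are credited where they occur. Beyond elementary probability, we quote only three general inequalities, none of which concerns spin systems.

Section 2 states the theorem and these inequalities. Section 3 contains the scalar estimates and the bounds on the patterns. Section 4 deduces global and local bounds on the free energy function, and Section 5 turns them into localization and concentration. Section 6 contains the cavity computation and concludes the proof.

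## 2. The model and its retrieval states

### 2.1. Definitions

Let $\xi_i^\nu$, $i,\nu\ge1$, be independent uniform signs. Let $M=M(N)$ satisfy $M/N\to\alpha>0$, and put $\xi_i=(\xi_i^1,\dots,\xi_i^M)$. We write $|z|$ and $|z|_\infty$ for the Euclidean and maximum norms on $\mathbb R^M$, $e^\nu$ for the basis vectors, and $\hat z=(0,z_2,\dots,z_M)$. The symbol $\|\cdot\|_p$ is the $L^p$ norm of a random variable.

The Gibbs measure on $\{-1,1\}^N$ has weights proportional to $\exp(\beta N|m_N(\sigma)|^2/2)$, where $m_N(\sigma)=\frac1N\sum_{i\le N}\xi_i\sigma_i$. Let $w$ be a centred Gaussian vector with covariance $(\beta N)^{-1}I$, independent of $\sigma$. The Hubbard-Stratonovich variable is
$$z=m_N(\sigma)+w. \tag{2.1}$$
For fixed patterns, the joint law $\mathcal G$ of $(\sigma,z)$ has density proportional to
$$\exp\Big(-\frac{\beta N}2|z|^2+\beta\sum_{i\le N}\sigma_i(\xi_i,z)\Big). \tag{2.2}$$
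Thus $z$ has density proportional to $e^{-\beta N\Phi(z)}$, with
$$\Phi(z)=\frac12|z|^2-\frac1{\beta N}\sum_{i\le N}\ln\cosh\beta(\xi_i,z).$$

For $\beta>1$ let $m^*$ be the positive solution of $x=\tanh\beta x$, and put $\gamma=\sqrt\alpha/(m^*)^2$. Let $B_\rho$ be the closed ball of radius $\rho$ about $m^*e^1$. The *retrieval state* is
$$\langle\,\cdot\,\rangle=\mathcal G(\,\cdot\mid z\in B_\rho).$$
Its two marginals are the measures $\mu^{(1,1)}$ and $\tilde{\mathcal Q}^{(1,1)}$ of [BG2]. The states attached to the other points $\pm m^*e^\nu$ are obtained by symmetry.

### 2.2. The main theorem

The letters $g,g_i$ denote independent standard Gaussian variables, independent of the patterns. The replica symmetric equations are
$$\hat\mu=\mathbb E\tanh\beta(\hat\mu+\sqrt{\alpha r}\,g),\qquad q=\mathbb E\tanh^2\beta(\hat\mu+\sqrt{\alpha r}\,g),\qquad r=\frac q{(1-\beta+\beta q)^2}. \tag{2.3}$$

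**Theorem 2.1.** *There are numerical constants $K<\infty$ and $c_0>0$ with the following property. Assume that*
$$\beta>1,\qquad 0<\alpha\beta\le c_0(m^*)^4,\qquad \rho_0\equiv K\gamma m^*\le\rho\le m^*. \tag{2.4}$$

*(i) The system (2.3) has exactly one solution with $(\hat\mu-m^*)^2+\alpha r\le\rho_0^2$. Its components are positive.*

*(ii) Almost surely and in $L^1$, $\langle z_1\rangle\to\hat\mu$ and $|\langle\hat z\rangle|^2\to\alpha r$.*

*(iii) For every finite $V\subset\mathbb N$, jointly in $s\in\{-1,1\}^V$ and jointly with $(\xi_i^1)_{i\in V}$,*
$$\langle 1_{\{\sigma_V=s\}}\rangle\ \longrightarrow\ \prod_{i\in V}\frac{e^{\beta s_i(\hat\mu\xi_i^1+\sqrt{\alpha r}g_i)}}{2\cosh\beta(\hat\mu\xi_i^1+\sqrt{\alpha r}g_i)}\qquad\text{in law.}$$
*The same holds if one conditions on $m_N(\sigma)\in B_\rho$ instead of $z\in B_\rho$.*

*(iv) For every $k$, the distribution under $\langle\cdot\rangle$ of the cavity fields $((\xi_{N+j},z))_{j\le k}$ converges in law to the random measure*
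$$\bigotimes_{j\le k}\mathcal N\Big(\hat\mu\,\varepsilon_j+\sqrt{\alpha r}\,g_j,\ \frac{\alpha}{\beta(1-\beta+\beta q)}\Big),$$
*where the $\varepsilon_j$ are independent uniform signs, independent of the $g_j$.*

**Remark.** This is the regime of Theorems 8.5 and 8.15 of [BG2], whose proof requires $\gamma$ and $\alpha\beta$ to be small enough. Indeed, $\alpha\beta/(m^*)^4$ is at most $2\gamma^2$ for $\beta\le2$, and at most $2\alpha\beta$ for $\beta\ge2$. The convexity hypothesis of [BG2, Theorem 8.1] itself forces $8\alpha\beta|\ln\alpha|<1$ and $\rho<m^*$, so for small $\gamma$ it implies our bound on $\alpha\beta$. The normalization $\alpha r$ in (ii) is that of [BG2, Lemma 8.8]. We do not evaluate $K$ and $c_0$.

From now on we write $m$ for $m^*$. The letters $c,C$ denote positive numerical constants, independent of $\alpha,\beta,K$, which may change from line to line. We take $N$ so large that $\alpha N/2\le M\le2\alpha N$. An event has *overwhelming probability* if, for large $N$, its complement has probability at most $e^{-\kappa N}$, where $\kappa>0$ does not depend on $N$. Note that (2.4) gives $\alpha\le\gamma^2\le\beta\gamma^2\le c_0$.

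### 2.3. Three general inequalities

**Theorem A** ([V], Theorem 4.6.1). *Let $\eta_1,\dots,\eta_n$ be independent and uniform on $\{-1,1\}^M$, and let $t\ge0$. With probability at least $1-2e^{-t^2}$,*
$$\Big\|\sum_{i\le n}\eta_i\eta_i^T-nI\Big\|\le C\Big(\sqrt{n(M+t^2)}+M+t^2\Big).$$

**Theorem B** ([T1], Theorem 6.6). *A convex $L$-Lipschitz function on $[-1,1]^n$, evaluated at independent uniform signs, deviates from its median by more than $t$ with probability at most $4e^{-t^2/(16L^2)}$.*

**Theorem C** ([BoL], Section 3, with Herbst's argument [L]). *Let $\pi$ be a probability measure with density $e^{-W}$ on a convex body, where $\nabla^2W\ge\lambda I$ and $\lambda>0$. If $F$ is $1$-Lipschitz, then $\ln\pi(e^{s(F-\pi(F))})\le s^2/(2\lambda)$ for all real $s$.*

We also use the elementary bounds
$$\mathbb E(\xi_1,x)^4\le3|x|^4,\qquad \mathbb E(\xi_1,x)^8\le105|x|^8,\qquad \mathbb Ee^{(\xi_1,x)}\le e^{|x|^2/2}. \tag{2.5}$$

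## 3. Scalar inequalities and bounds on the patterns

Put $f(x)=\tanh\beta x$ and $\phi(x)=\frac12x^2-\frac1\beta\ln\cosh\beta x$. The first inequality below is the one on which localization, convexity and uniqueness all rest.

**Lemma 3.1.** *For all $\beta>1$ and all real $x,y$,*
$$0\le f'(x)\le1-\frac{m^2}7+\beta m^2\,1_{\{x<3m/4\}}, \tag{3.1}$$
$$\phi(x)-\phi(m)\ge\frac{m^2}{224}(|x|-m)^2, \tag{3.2}$$
$$\phi(m+y)-\phi(m)\le m^2y^2+y^4. \tag{3.3}$$

**Proof.** Let $t=\beta m\ge m$. Then $\beta=t\coth t\le1+t^2/3$, so
$$f'(3m/4)=\frac\beta{\cosh^2(3t/4)}\le\frac{1+t^2/3}{1+9t^2/16}\le\frac{1+m^2/3}{1+9m^2/16}\le1-\frac{m^2}7.$$
The function $f'$ decreases on $[0,\infty)$. Everywhere, $f'\le\beta=f'(3m/4)+\beta f(3m/4)^2$, and $f(3m/4)\le m$. This gives (3.1).

Next, $\phi$ is even and decreases on $[0,m]$, and $\phi'(m)=0$. By (3.1), $\phi''\ge m^2/7$ on $[3m/4,\infty)$. Hence $\phi(x)-\phi(m)$ is at least $m^2(x-m)^2/14$ on that half-line, and at least $m^4/224$ on $[0,3m/4]$. This gives (3.2).

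Finally, $\phi''=1-\beta(1-f^2)\le f^2$ and $|f(x)|\le\max(m,|x|)$. Taylor's formula bounds the left side of (3.3) by $\frac12y^2(m+|y|)^2\le m^2y^2+y^4$. ∎

We call the $2M$ points $\pm me^\nu$ the *centres*, and let $d(z)$ be the distance from $z$ to the nearest one. For $S\subset\{1,\dots,N\}$ put
$$A_S=\frac1N\sum_{i\in S}\xi_i\xi_i^T,\qquad A=A_{\{1,\dots,N\}},\qquad H(z)=\Big(\frac1N\sum_{i\le N}\big(|(\xi_i,z)|-m\big)^2\Big)^{1/2}.$$

**Lemma 3.2.** *If $\alpha$ is below a numerical constant, there is an event $\Omega_N$ of overwhelming probability on which*

*(a) $\|A-I\|\le C\sqrt\alpha\le\frac12$;*

*(b) $\|A_S\|\le C\big(\alpha+\sqrt{|S|/N}\big)$ for all $S$;*

*(c) $H(z)^2\ge c\,d(z)^2-\alpha$ for all $z\in\mathbb R^M$.*

**Proof.** Part (a) is Theorem A with $t^2=M$. For (b), apply Theorem A to each set $S$ of size $n\ge1$, with $t^2=M+n\ln(eN/n)$. There are at most $(eN/n)^n$ such sets, so the total probability of failure is at most $2Ne^{-M}$. Since $n\le n\ln(eN/n)\le2\sqrt{nN}$, this proves (b).

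For (c), fix $z$ with $d=d(z)>0$, and put $X=(\xi_1,z)$ and $D=|X|-m$. We claim that
$$\mathbb ED^4\le3d^4,\qquad \mathbb ED^2\ge d^2/144. \tag{3.4}$$
If $p$ is the nearest centre, then $|(\xi_1,p)|=m$, so $|D|\le|(\xi_1,z-p)|$. This gives the first bound. For the second, note that
$$\mathbb ED^2=(|z|-m)^2+2m(|z|-\mathbb E|X|),\qquad d^2=(|z|-m)^2+2m(|z|-|z|_\infty).$$
It thus suffices to show $|z|-\mathbb E|X|\ge(|z|-|z|_\infty)/144$. This inequality is homogeneous, so we may assume $|z|=m$, in which case it reads $\|D\|_2\ge d/12$. By Hölder's inequality and (2.5),
$$m^2d^2\le2\Big(m^4-\sum_\nu z_\nu^4\Big)=\mathbb E\,D^2(|X|+m)^2\le\|D\|_2\,\|D\|_4\,\big\||X|+m\big\|_8^2\le12\,m^2d\,\|D\|_2.$$
This proves (3.4).

Let $\theta=1/144$. From (3.4) and $e^{-x}\le1-x+x^2/2$ for $x\ge0$, we get $\mathbb Ee^{-tD^2/d^2}\le e^{-t\theta+3t^2/2}$ for $t\ge0$. Markov's inequality with $t=\theta/6$ gives
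$$\mathbb P\big[H(z)<d(z)/17\big]\le e^{-\theta^2N/24}. \tag{3.5}$$

For each centre $p$ and each integer $k$ with $\sqrt\alpha\le2^k\le8$, choose a $(2^k/200)$-net of the ball of radius $2^k$ about $p$, with at most $401^M$ points. If $\alpha$ is small, (3.5) shows that with overwhelming probability $H(y)\ge d(y)/17$ at all these points $y$. Assume this and (a). Then $H$ is $2$-Lipschitz, and there are three cases.

- If $\sqrt\alpha\le d(z)\le8$, some net point lies within $d(z)/100$ of $z$. Hence $H(z)\ge(0.99/17-0.02)\,d(z)\ge d(z)/30$.
- If $d(z)>8$, then $H(z)\ge(z,Az)^{1/2}-m\ge|z|/2-1\ge d(z)/4$.
- If $d(z)<\sqrt\alpha$, the right side of (c) is negative.

Thus (c) holds with $c=1/900$. ∎

**Remark.** The second bound in (3.4) is obtained in [BG2, Lemma 6.8] by a case analysis. Sharper inequalities of Khintchine type are in [KST]. Using only lower tails of non-negative variables is the principle of the small-ball method [KM].

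## 4. Global and local bounds on $\Phi$

The rest of the analysis of $\Phi$ is deterministic. As in [BG2, T3], we compare $\Phi$ with the Curie-Weiss function $\phi$:
$$\Phi(z)=\frac1N\sum_{i\le N}\phi\big((\xi_i,z)\big)-\frac12\big(z,(A-I)z\big). \tag{4.1}$$
The matrix $A-I$ has zero diagonal.

**Proposition 4.1.** *There is a numerical constant $c_1>0$ such that, if $\gamma$ is below a numerical constant, then on $\Omega_N$*
$$\Phi(z)-\phi(m)\ge c_1m^2d(z)^2-C\alpha\qquad\text{for all }z.$$

**Proof.** Write $z=p+v$, where $p$ is a centre and $|v|=d=d(z)$. Since $(p,(A-I)p)=0$, Lemma 3.2(a) bounds the last term of (4.1) by $C\sqrt\alpha(md+d^2)$. By (3.2) and Lemma 3.2(c),
$$\Phi(z)-\phi(m)\ge c\,m^2d^2-\alpha-C\sqrt\alpha\,md-C\gamma m^2d^2.$$
The third term is at most $\frac c4m^2d^2+C'\alpha$ in absolute value. For small $\gamma$, the fourth is at most $\frac c4m^2d^2$. ∎

**Proposition 4.2.** *Let $K\ge1$ and $\rho_0=K\gamma m$. If $K^2\beta\gamma^2$ is below a numerical constant, then on $\Omega_N$*
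$$\nabla^2\Phi(z)\ge\frac{m^2}8\,I\qquad\text{for all }z\in B_{\rho_0}.$$

**Proof.** Write $z=me^1+v$ and $S=\{i:|(\xi_i,v)|>m/4\}$. Since $f'$ is even, $f'((\xi_i,z))=f'(m+\xi_i^1(\xi_i,v))$. So (3.1) gives
$$\nabla^2\Phi(z)=I-\frac1N\sum_if'\big((\xi_i,z)\big)\xi_i\xi_i^T\ \ge\ I-\Big(1-\frac{m^2}7\Big)A-\beta m^2A_S.$$
Let $\lambda=\|A_S\|$. By the definition of $S$,
$$\frac{|S|}N\,\frac{m^2}{16}\le(v,A_Sv)\le\lambda K^2\gamma^2m^2.$$
Lemma 3.2(b) now gives $\lambda\le C(\alpha+K\gamma\sqrt\lambda)$, whence $\lambda\le CK^2\gamma^2$. Together with Lemma 3.2(a), this yields $\nabla^2\Phi(z)\ge m^2\big(\frac17-C\gamma-CK^2\beta\gamma^2\big)I$. ∎

**Remark.** Local convexity was discovered in [BG1]. Controlling the exceptional sites through a bound valid for all small subsets is in the spirit of [T3, Section 4.2].

## 5. Localization and concentration of the induced measures

### 5.1. Localization

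The next estimate compares the exceptional set with a *single* ball, as is needed for conditioning.

**Proposition 5.1.** *There is a numerical constant $K\ge1$ such that the following holds for all $\beta>1$, if $\gamma$ is below a numerical constant. Let $\rho_0=K\gamma m$ and $E=\{d(z)>\rho_0/2\}\cup\{|w|>\rho_0/2\}$. Then on $\Omega_N$*
$$\mathcal G(E)\le e^{-\alpha N}\,\mathcal G(z\in B_{\rho_0}).$$

**Proof.** Put $\ell=(\beta Nm^2)^{-1/2}$ and $\Psi=\beta N(\Phi-\phi(m))$. Let $v$ be uniform on $[-\ell/2,\ell/2]^M$, and let $z=me^1+v$. Then $|v|\le\gamma m$, so $z\in B_{\rho_0}$.

We average (4.1) over $v$. The last term has mean zero, because $A-I$ has zero diagonal and the coordinates of $v$ are independent and centred. Each variable $y=\xi_i^1(\xi_i,v)$ has second moment at most $\gamma^2m^2$ and fourth moment at most $3\gamma^4m^4$. By (3.3), the mean of $\Phi(z)-\phi(m)$ is at most $\alpha+3\alpha\gamma^2\le4\alpha$. Jensen's inequality gives
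$$\int_{B_{\rho_0}}e^{-\Psi}\,dz\ge\ell^Me^{-4\beta\alpha N}.$$
On the other hand, Proposition 4.1 gives
$$\int e^{c_1d(z)^2/(2\ell^2)}e^{-\Psi}\,dz\le e^{C\beta\alpha N}\,2M\,(2\pi/c_1)^{M/2}\,\ell^M.$$
The factors $\ell^M$ cancel, and we obtain
$$1\le\mathcal G\big(e^{c_1d(z)^2/(2\ell^2)}\big)\le e^{C\beta\alpha N}\,\mathcal G(z\in B_{\rho_0}).$$
Also $\mathcal G(e^{|w|^2/(4\ell^2)})\le2^{M/2}$, and by the last display this is again at most $e^{C\beta\alpha N}\mathcal G(z\in B_{\rho_0})$. Since $\rho_0^2/\ell^2=K^2\beta\alpha N$, Markov's inequality yields
$$\mathcal G(E)\le e^{(C-cK^2)\beta\alpha N}\,\mathcal G(z\in B_{\rho_0}).$$
It remains to take $K$ large. ∎

**Remark.** In particular, the balls of radius $\rho_0$ about the centres carry all but an exponentially small part of the law of $m_N(\sigma)$. This is the localization theorem of [BG1].

We now fix this $K$ and assume (2.4). We choose $c_0$ so small that all the preceding results apply, and that
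$$\rho_0\le m/3,\qquad 48\beta\rho_0^2\le m^2/56,\qquad \sqrt{\alpha\beta}<m^2/8. \tag{5.1}$$

**Corollary 5.2.** *On $\Omega_N$, for $\rho_0\le\rho\le m$, both $\mathcal G(\,\cdot\mid z\in B_\rho)$ and $\mathcal G(\,\cdot\mid m_N(\sigma)\in B_\rho)$ are within $e^{-\alpha N}$ of $\mathcal G(\,\cdot\mid z\in B_{\rho_0})$ in total variation.*

**Proof.** Outside $E$, the points $z$ and $m_N(\sigma)$ lie within $\rho_0$ of the same centre. As $\sqrt2m-\rho_0>m$, each of the three conditioning events then holds exactly when this centre is $me^1$. For any events $E_1,E_2$, the two conditional laws differ in total variation by at most $\mathcal G(E_1\triangle E_2)/\mathcal G(E_1)$. Now apply Proposition 5.1. ∎

On $B_\rho$ we have $|z|\le2$. By Corollary 5.2 and the Borel-Cantelli lemma, it therefore suffices to prove Theorem 2.1 for the state conditioned on $z\in B_{\rho_0}$. From now on $\rho=\rho_0$ and $B=B_{\rho_0}$.

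### 5.2. Concentration

Let $z,z'$ be independent samples from $\langle\cdot\rangle$. We write $\mathbf P$ and $\mathbf E=\mathbb E\langle\cdot\rangle$ for the joint law of the patterns and these samples. The following proposition controls thermal and disorder fluctuations together. Passing from a free energy to its derivative is a classical device, used in this model in [PST, BG2].

**Proposition 5.3.** *For each $\epsilon>0$ there are $\kappa>0$ and $N_0$ such that, for $N\ge N_0$ and every non-random $1$-Lipschitz function $F:B\times B\to[-2,2]$,*
$$\mathbf P\big[\,|F(z,z')-\mathbf EF|>\epsilon\,\big]\le e^{-\kappa N}.$$

**Proof.** Put
$$\Lambda_t=\frac1N\ln\int_{B\times B}e^{tNF(z,z')-\beta N(\Phi(z)+\Phi(z'))}\,dz\,dz'.$$
On $\Omega_N$, Proposition 4.2 allows us to use Theorem C with $\lambda=\beta Nm^2/8$. With Jensen's and Markov's inequalities, it gives
$$0\le\Lambda_t-\Lambda_0-t\langle F\rangle\le\frac{4t^2}{m^2},\qquad \big\langle1_{\{|F-\langle F\rangle|>\epsilon/2\}}\big\rangle\le2e^{-\lambda\epsilon^2/8}. \tag{5.2}$$

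As a function of $\xi\in[-1,1]^{NM}$, the exponent in $\Lambda_t$ is convex, and its gradient has norm at most $\beta\sqrt N(|z|+|z'|)\le4\beta\sqrt N$. Hence $\Lambda_t$ is convex and $4\beta/\sqrt N$-Lipschitz.

Take $t=\epsilon m^2/30$. By Theorem B, with overwhelming probability $\Lambda_t$ and $\Lambda_0$ are within $t^2$ of their medians. By (5.2), $\langle F\rangle$ is then within $6t/m^2=\epsilon/5$ of a non-random number. As $F$ is bounded, that number is within $\epsilon/5+o(1)$ of $\mathbf EF$. So $|\langle F\rangle-\mathbf EF|\le\epsilon/2$ with overwhelming probability, uniformly in $F$. The second bound in (5.2) completes the proof. ∎

The proposition applies to $z_\nu$, $(\hat z,\hat z')$ and $|\hat z|^2$, because $|\hat z|\le1/3$ on $B$. For $\nu\ge2$, the symmetry $(\xi^\nu,z_\nu)\mapsto(-\xi^\nu,-z_\nu)$ gives $\mathbf Ez_\nu=0$. A union bound therefore gives
$$\mathbf P\big[\,|\hat z|_\infty>\epsilon\,\big]\le Me^{-\kappa N}. \tag{5.3}$$

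## 6. Cavity fields, the replica symmetric equations, convergence

The plan is as follows. Along a subsequence the order parameters have non-random limits. These determine the law of the field felt by one spin, which in turn determines the order parameters. We then show that the resulting equations have only one solution in the relevant range.

Until the end of Section 6.2 we work along a subsequence on which
$$\mathbf Ez_1\to\mu,\qquad \mathbf E(\hat z,\hat z')\to T,\qquad \mathbf E|\hat z|^2\to T+U. \tag{6.1}$$
Since $\langle(\hat z,\hat z')\rangle=|\langle\hat z\rangle|^2$, Jensen's inequality gives $T,U\ge0$ and $(\mu-m)^2+T\le\rho_0^2$.

### 6.1. Cavity fields

Call a sequence of random probability measures $\pi$ on $B$ *regular* if two independent samples from $\pi$ satisfy
$$z_1\to\mu,\qquad(\hat z,\hat z')\to T,\qquad|\hat z|^2\to T+U,\qquad|\hat z|_\infty\to0 \tag{6.2}$$
in probability, under the joint law of $\pi$ and the samples. By Proposition 5.3 and (5.3), the law of $z$ under $\langle\cdot\rangle$ is regular, and fixed deviations in (6.2) have exponentially small probability.

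For finite $V$, let $\pi_V$ be the probability measure on $B$ with density proportional to
$$e^{-\beta N|z|^2/2}\prod_{i\le N,\ i\notin V}\cosh\beta(\xi_i,z).$$
It is independent of $(\xi_i)_{i\in V}$. On $B$ we have $1\le\cosh\beta(\xi_i,z)\le e^{2\beta\sqrt M}$, so the density of $\pi_V$ with respect to $\langle\cdot\rangle$ is at most $e^{2\beta|V|\sqrt M}$. Events of exponentially small probability therefore remain so, and *$\pi_V$ is regular with the same $\mu,T,U$.*

The next lemma is the two-sample argument for random projections of Diaconis and Freedman [DF]. See [WT] for its use with cavity fields.

**Lemma 6.1.** *Let $\pi$ be regular, with mean $a=\pi(z)$. Let $\eta_1,\dots,\eta_k$ be independent, uniform on $\{-1,1\}^M$, and independent of $\pi$. Put $b_j=(\eta_j,a)$ and $Y_j=(\eta_j,z-a)$, and let $G$ be a standard Gaussian vector in $\mathbb R^k$.*

*(a) $(\eta_j^1,b_j)_{j\le k}$ converges in law to $(\varepsilon_j,\mu\varepsilon_j+\sqrt Tg_j)_{j\le k}$.*

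*(b) If $\psi$ is continuous on $\mathbb R^k$ and grows at most exponentially, then $\pi(\psi(Y))\to\mathbb E\psi(\sqrt UG)$ in $L^2$.*

**Proof.** All quantities in (6.2) are bounded, so we may average over one or both samples. This gives, in probability,
$$a_1\to\mu,\qquad|\hat a|_\infty\to0,\qquad|\hat a|^2\to T,\qquad(\hat z,\hat a)\to T.$$
Hence $y=z-a$ and $y'=z'-a$ satisfy $|y|_\infty\to0$, $|y|^2\to U$ and $(y,y')\to0$.

If $x$ is independent of $\eta_j$, with $|x|_\infty\to0$ and $|x|^2\to s$ in probability, then
$$\mathbb E_{\eta_j}e^{i(\eta_j,x)}=\prod_\nu\cos x_\nu\to e^{-s/2}\qquad\text{in probability.}$$
Take $x=t_j\hat a$ with $t_j$ real, and multiply over $j$. Since $b_j=\eta_j^1a_1+(\eta_j,\hat a)$ and the last term does not involve $\eta_j^1$, we obtain (a).

Now take $x=t_jy+t_j'y'$. This shows that $Y$ and $Y'=((\eta_j,y'))_{j\le k}$ converge jointly in law to two independent copies of $\sqrt UG$. By (2.5), all their exponential moments are bounded. Consequently
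$$\mathbb E\,\pi(\psi(Y))\to\mathbb E\psi(\sqrt UG),\qquad \mathbb E\big[\pi(\psi(Y))^2\big]=\mathbb E\,\psi(Y)\psi(Y')\to\big(\mathbb E\psi(\sqrt UG)\big)^2,$$
which is (b). ∎

**Corollary 6.2.** *Define $b$ and $Y$ as in Lemma 6.1, with $\pi=\pi_V$ and the vectors $(\xi_i)_{i\in V}$. For $s\in\{-1,1\}^V$ and $\psi$ as in (b),*
$$\big\langle1_{\{\sigma_V=s\}}\psi(Y)\big\rangle-\mathbb E\psi(\sqrt UG+\beta Us)\prod_{i\in V}\frac{e^{\beta s_ib_i}}{2\cosh\beta b_i}\ \to\ 0\quad\text{in probability.} \tag{6.3}$$

**Proof.** Summing (2.2) over the spins outside $V$ gives
$$\big\langle1_{\{\sigma_V=s\}}\psi(Y)\big\rangle=\frac{e^{\beta(s,b)}\,\pi_V\big(\psi(Y)e^{\beta(s,Y)}\big)}{\sum_{s'}e^{\beta(s',b)}\,\pi_V\big(e^{\beta(s',Y)}\big)}.$$
By Lemma 6.1(b), the $\pi_V$-average in the numerator tends to $e^{\beta^2U|V|/2}\,\mathbb E\psi(\sqrt UG+\beta Us)$. Each average in the denominator tends to $e^{\beta^2U|V|/2}$. ∎

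### 6.2. The equations

The three sum rules below go back to [PST] and [BG2]. Here they are used at a single value of $N$.

**Proposition 6.3.** *Put $X=\mu+\sqrt Tg$, $q=\mathbb Ef(X)^2$ and $\Delta=1-\beta+\beta q$. Then $\Delta>0$, and*
$$\mu=\mathbb Ef(X),\qquad T=\frac{\alpha q}{\Delta^2},\qquad U=\frac\alpha{\beta\Delta}.$$

**Proof.** Under $\mathcal G(\,\cdot\mid m_N(\sigma)\in B)$, the vector $w$ is still Gaussian and independent of $\sigma$. So $w$ has mean $0$ and $(w,z)$ has mean $M/(\beta N)$. The second moments of $|w|$ and $(w,z)$ are polynomially bounded in $N$ under this measure, and also under $\langle\cdot\rangle$, where $|w|\le2+\sqrt M$. Corollary 5.2 and the Cauchy-Schwarz inequality thus give
$$\mathbb E|\langle w\rangle|\to0,\qquad\mathbb E\langle(w,z)\rangle\to\alpha/\beta.$$

Let $h=(\xi_1,z)$. Substitute (2.1) for one factor $z$ in each left side below, and use the symmetry between sites:
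$$\begin{aligned}
\mathbf Ez_1&=\mathbb E\,\xi_1^1\langle\sigma_1\rangle+o(1),\\
\mathbf E(z,z')&=\mathbb E\,\langle\sigma_1\rangle\langle h\rangle+o(1),\\
\mathbf E|z|^2&=\mathbb E\,\langle\sigma_1h\rangle+\alpha/\beta+o(1).
\end{aligned} \tag{6.4}$$

Now use (6.3) with $V=\{1\}$, so that $h=b+Y$. Up to errors tending to zero in probability,
$$\langle\sigma_1\rangle=f(b),\qquad\langle h\rangle=b+\beta Uf(b),\qquad\langle\sigma_1h\rangle=bf(b)+\beta U.$$
The left sides are bounded in $L^2$, because $\mathbb E\langle h^2\rangle\le\mathbb E\,\pi_V(h^2\cosh\beta h)$, which is bounded by (2.5). Moreover $f$ is odd and $\xi_1^1b\to X$ in law. We may therefore pass to the limit in (6.4):
$$\begin{aligned}
\mu&=\mathbb Ef(X),\\
\mu^2+T&=\mathbb EXf(X)+\beta Uq,\\
\mu^2+T+U&=\mathbb EXf(X)+\beta U+\alpha/\beta.
\end{aligned}$$
Subtracting the second line from the third gives $U\Delta=\alpha/\beta$, so $\Delta>0$. For the one-dimensional Gaussian $X$ we have $\mathbb EXf(X)=\mu^2+T\,\mathbb Ef'(X)=\mu^2+T\beta(1-q)$. The second line therefore reads $T\Delta=\beta Uq=\alpha q/\Delta$. ∎

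### 6.3. Uniqueness and conclusion

**Lemma 6.4.** *The system (2.3) has at most one solution with $(\hat\mu-m)^2+\alpha r\le\rho_0^2$.*

**Proof.** Let $X$ and $W$ be affine functions of $g$, with $\|X-m\|_2\le\rho_0$. Any Gaussian variable satisfies $\|W\|_4^4\le3\|W\|_2^4$. Also $m^2\,1_{\{x<3m/4\}}\le16(x-m)^2$. So (3.1), the Cauchy-Schwarz inequality and (5.1) give
$$\mathbb Ef'(X)W^2\le\Big(1-\frac{m^2}7+48\beta\rho_0^2\Big)\mathbb EW^2\le\Big(1-\frac{m^2}8\Big)\mathbb EW^2. \tag{6.5}$$

Given a solution, put $\tau=\sqrt{\alpha r}$ and $X=\hat\mu+\tau g$. By (6.5) with $W=1$, we have $\beta(1-q)=\mathbb Ef'(X)<1$. Hence the equation for $r$ says that $\tau=\tau\,\mathbb Ef'(X)+\sqrt{\alpha q}$. Since $\mathbb E\,gf(X)=\tau\,\mathbb Ef'(X)$, the system becomes
$$\hat\mu=\mathbb Ef(X),\qquad\tau=\mathbb E\,gf(X)+\sqrt\alpha\,\|f(X)\|_2. \tag{6.6}$$

Let $X_0,X_1$ correspond to two solutions, and put $W=X_1-X_0$. Write $f(X_1)-f(X_0)=\Theta W$, where $\Theta=\int_0^1f'(X_0+tW)\,dt\in[0,\beta]$. By (6.5), $\mathbb E\Theta W^2\le(1-m^2/8)\,\mathbb EW^2$. In particular $\mathbb E\Theta^2W^2\le\beta\,\mathbb EW^2$.

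Subtract the equations (6.6) for the two solutions, multiply them by $\hat\mu_1-\hat\mu_0$ and $\tau_1-\tau_0$ respectively, and add. This gives
$$\mathbb EW^2\le\mathbb E\Theta W^2+\sqrt\alpha\,\|W\|_2\,\|\Theta W\|_2\le\Big(1-\frac{m^2}8+\sqrt{\alpha\beta}\Big)\mathbb EW^2.$$
By (5.1), $W=0$. ∎

**Proof of Theorem 2.1.** The expectations in (6.1) are bounded, so every subsequence has a further subsequence on which they converge. By Proposition 6.3, each limit gives a solution $(\mu,q,T/\alpha)$ of (2.3) with $(\mu-m)^2+T\le\rho_0^2$. Lemma 6.4 shows that this solution is unique. It is positive because $\mu\ge2m/3$, which forces $q>0$ and $r>0$. This proves (i). It also shows that (6.1) holds along the full sequence, with
$$\mu=\hat\mu,\qquad T=\alpha r,\qquad U=\frac{\alpha}{\beta(1-\beta+\beta q)}.$$

For $F=z_1$ or $F=(\hat z,\hat z')$, and any $\epsilon>0$,
$$|\langle F\rangle-\mathbf EF|\le\epsilon+4\big\langle1_{\{|F-\mathbf EF|>\epsilon\}}\big\rangle.$$
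By Proposition 5.3 the last term has summable expectation, so it tends to zero almost surely. This proves (ii), the $L^1$ convergence following by boundedness.

Part (iii) is (6.3) with $\psi=1$, combined with Lemma 6.1(a). Corollary 5.2 gives the version conditioned on $m_N(\sigma)$.

For (iv), apply Lemma 6.1 to the law of $z$ under $\langle\cdot\rangle$, with $\eta_j=\xi_{N+j}$. The cavity fields are $b+Y$. The law of $Y$ under $\langle\cdot\rangle$ converges weakly in probability to $\mathcal N(0,UI)$, and the shift $b$ converges in law as in Lemma 6.1(a). ∎

The smallness of $\alpha\beta$, as opposed to that of $\gamma$, entered essentially in two places, Proposition 4.2 and Lemma 6.4. It would be interesting to find equally short substitutes for them in the larger region of [T3, Chapter 10], which the present argument does not reach.
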